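\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Estimating the distance to a local Smith-McMillan form\\ from Toeplitz singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Smith-McMillan form of a rational matrix is determined by the ranks of the block Toeplitz matrices $T_1,T_2,\ldots$ formed from its Laurent coefficients. We prove a counterpart of this fact for numerical ranks. If $\|T_k\|\le 1$, a single complex perturbation of the first $k$ coefficients, of norm at most $C\eps^{1/k}$, makes the rank of each of $T_1,\ldots,T_k$ at most its original numerical rank at tolerance $\eps$. No singular value gap, genericity or regularity is assumed, and the exponent $1/k$ is optimal. The constant does not depend on the size of the matrix: one can take $C=25k\,3^{k-1}$, or $C=25k$ if only the rank of $T_k$ is prescribed. We obtain two-sided bounds for the distance, measured on the first $k$ coefficients, to any local Smith-McMillan form. We also obtain an algorithm that, in exact arithmetic, finds one nearby matrix which is at least as degenerate, up to order $k$, as every matrix within $\eps$ of the data. The Toeplitz rank search with a fixed tolerance does not have this property.
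\end{abstract}

\section{Introduction}

The poles and zeros of a rational matrix $R(\la)\in\C(\la)^{m\times n}$ carry much of the information that system theory extracts from a transfer function. At a point $\la_0\in\C$ this information is summarized by the structural indices, which are the exponents of $\la-\la_0$ in the local Smith-McMillan form. For $R(\la)=\la I-A$, the positive indices are the sizes of the Jordan blocks of $A$ at $\la_0$. Van Dooren, Dewilde and Vandewalle \cite{vdv} showed that the indices can be read from the ranks of triangular block Toeplitz matrices $T_1,T_2,\ldots$ formed from the Laurent coefficients, and they gave a recursive search for these ranks. Noferini and Van Dooren \cite{NV} modified the search so that it also delivers a compact local Smith-McMillan form and root vectors, and they reported accurate results on test problems.

This theory concerns exact ranks, whereas measured or rounded coefficients only supply numerical ranks. If $R(\la)$ is close to a matrix with given indices, then certain singular values of the $T_j$ are small. To interpret a computation one needs the converse: do small singular values guarantee that a matrix with those indices is nearby, and how near is it? Truncating a singular value decomposition does not answer this, because it destroys the Toeplitz structure. Hankel norm approximation \cite{AAK} does produce a rational approximant, but it does not keep its poles at $\la_0$. Moreover, the different $T_j$ share their entries, so their ranks must be lowered together. The {\L}ojasiewicz inequality \cite{BCR} gives some H\"older bound, with an unspecified exponent and constant that may depend on $m$ and $n$.

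Earlier work on such distances has mostly dealt with a prescribed algebraic multiplicity. Malyshev \cite{Mal} found a singular value formula for a double eigenvalue. It was extended to higher multiplicities and to polynomial matrices in \cite{Men,KM}, under additional assumptions at the optimum. Psarrakos \cite{Psa} and Das and Bora \cite{DB} used block Toeplitz matrices to bound the distance to a polynomial matrix of the same degree with a multiple eigenvalue, and \cite{DB} characterizes that distance as a structured low rank approximation problem. Nearby Smith forms are computed by optimization in \cite{GHL}; see \cite{NP} for a recent survey. It is also known that staircase algorithms can miss a nearby Jordan structure \cite{EM}. We are not aware of an earlier upper bound with an optimal exponent that covers all lists of structural indices.

In this paper we prove such a bound. If $\|T_k\|\le1$, one perturbation of the first $k$ Laurent coefficients, of norm at most $C\eps^{1/k}$, lowers the ranks of $T_1,\ldots,T_k$ at least to their numerical ranks at tolerance $\eps$. The exponent is optimal, and $C$ is independent of $m$, $n$ and the total multiplicity. The constant is linear in $k$ for one rank condition, polynomial for a bounded number of conditions, and at most exponential in general. The matrix may be rectangular or singular, and $\la_0$ may be both a pole and a zero. The perturbation is complex and need not preserve the degree or the normal rank. For monic polynomial matrices, and hence for the Jordan form, we also give a version that preserves the degree.

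The proof is an algorithm. We replace the $k$-fold point $\la_0$ by $k$ simple nodes on concentric circles, take all rank decisions together by increasing a determinant, and then move the resulting zeros back to $\la_0$. The tools have a history. Replacing $\la^k$ by $\la^k-\eps$ is Bini's device for triangular Toeplitz matrices \cite{Bini}. Exchanges that increase a volume underlie rank revealing factorizations \cite{GE}, and determinants are used to select eigenvectors in robust pole assignment \cite{TY}. The last step uses Blaschke--Potapov products and Nehari's theorem. Our main observation is that, when the radii are chosen properly, the selection obeys all the Toeplitz rank constraints although none is imposed on it.

Section \ref{Sec:background} fixes the notation and states the classical results that we use. The main theorem and its consequences are proved in Section \ref{Sec:main}. Section \ref{Sec:examples} contains examples on sharpness and on the rank search, and Section \ref{Sec:conclusion} lists what remains open. A closure lemma is proved in the Appendix.

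\section{Background and definitions}\label{Sec:background}

Norms of constant vectors and matrices are Euclidean and spectral, respectively. The singular values of a matrix $T$ are $s_1(T)\ge s_2(T)\ge\cdots$, continued by zeros. Its \emph{numerical rank} $\rank_\eps T$ is the number of singular values larger than $\eps$.

\subsection{Structural indices and Toeplitz ranks}

Let $R(\la)$ have a pole of order at most $\ell\ge0$ at $\la_0$, and put
\begin{equation}\label{shift}
F(\la):=\la^{\ell}R(\la_0+\la)=F_0+F_1\la+F_2\la^2+\cdots .
\end{equation}
The $F_i$ are the Laurent coefficients of $R(\la)$, and the structural indices of $F$ at $0$ are those of $R$ at $\la_0$ increased by $\ell$. We can therefore work at the origin, and \emph{all rational matrices denoted by $F$ or $G$ are of size $m\times n$ and have no pole at $0$}.

Let $q=\min(m,n)$. An \emph{index list} is a sequence $\sigma=(\sigma_1\le\cdots\le\sigma_q)$ with entries in $\{0,1,2,\ldots,\infty\}$. Let $D_\sigma$ be the $m\times n$ diagonal matrix with entries $\la^{\sigma_i}$, where $\la^\infty=0$. There is a unique list $\sigma=\sigma(F)$ such that $F=MD_\sigma N$, with $M$ and $N$ rational, defined at $0$ and invertible there. The matrix $D_\sigma$ is the local Smith-McMillan form of $F$. The finite entries of $\sigma(F)$ are the structural indices, and their number is the normal rank.

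We write $\cP_j^n$ for the space of polynomials $x=\sum_{i<j}x_i\la^i$ with $x_i\in\C^n$, normed by $\|x\|^2=\sum_i\|x_i\|^2$. The map $x\mapsto Fx \bmod \la^j$ from $\cP_j^n$ to $\cP_j^m$ has the matrix
\[
T_j(F):=\begin{bmatrix} F_0 & & \\ \vdots & \ddots & \\ F_{j-1} & \cdots & F_0\end{bmatrix}.
\]
Up to their numbering and the order of the blocks, these are the matrices of \cite{NV,vdv}.

\begin{theorem}[\cite{vdv}]\label{th:rank}
If $\sigma=\sigma(F)$, then $\rank T_j(F)=r_j(\sigma):=\sum_{i=1}^q\max(j-\sigma_i,0)$ for all $j\ge1$.
\end{theorem}

\subsection{The distance to a prescribed structure}

We measure the first $k$ coefficients of $F$ by $\|F\|_k:=\|T_k(F)\|$. This seminorm satisfies
\[
\big\|[F_0,\ldots,F_{k-1}]\big\|\le\|F\|_k\le\sum_{i<k}\|F_i\|,\qquad \|T_j(F)\|\le\|F\|_k\quad (j\le k).
\]

\begin{definition}
We say that $F$ is \emph{at least as degenerate as $G$ up to order $k$} if $\rank T_j(F)\le\rank T_j(G)$ for $1\le j\le k$, and \emph{strictly more degenerate} if, in addition, one of these inequalities is strict. For an index list $\sigma$ we put
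\[
d_k(F,\sigma):=\inf\{\|F-G\|_k \;:\; \sigma(G)=\sigma\},\qquad
\eta_k(F,\sigma):=\max_{1\le j\le k}s_{r_j(\sigma)+1}\big(T_j(F)\big).
\]
\end{definition}

Thus $d_k$ is the distance to the local Smith-McMillan form $D_\sigma$, while $\eta_k$ is the largest singular value that must be neglected for the ranks of $F$ to agree with those of $\sigma$ or fall below them. The next lemma is a form of the classical dominance order for orbit closures. We include a proof in the Appendix.

\begin{lemma}\label{lem:closure}
If $\rank T_j(G)\le r_j(\sigma)$ for $1\le j\le k$, then $d_k(G,\sigma)=0$.
\end{lemma}

\subsection{Hankel operators and Blaschke--Potapov factors}

Let $L^2$ be the space of square integrable vector functions on the unit circle, with normalized measure. Its norm extends that of $\cP_j^n$. Let $H^2$ be the Hardy subspace, $P_-$ the orthogonal projector onto the negative powers of $\la$, and $\|\cdot\|_\infty$ the supremum norm on the circle. If $G$ is bounded and analytic in the unit disc, then $\|T_k(G)\|\le\|G\|_\infty$. We need the matrix version of Nehari's theorem.

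\begin{theorem}[{\cite{Page}, \cite[Chapter 2]{Peller}}]\label{th:nehari}
Let $\Psi$ be a bounded $m\times n$ matrix function on the unit circle with $\|P_-(\Psi h)\|\le\delta\|h\|$ for all $h\in H^2$. Then $\|\Psi-H\|_\infty\le\delta$ for some matrix function $H$ that is bounded and analytic in the unit disc.
\end{theorem}

If $\Psi$ is a Laurent polynomial, the Taylor coefficients of $H$ can be computed one at a time. Each requires a norm preserving completion of a finite block matrix, for which explicit formulas exist \cite{DKW,Peller}.

For $|z|<1$ and an orthogonal projector $\Pi$, the \emph{Blaschke--Potapov factor}
\[
B_{z,\Pi}(\la):=I-\Pi+\frac{\la-z}{1-\bar z\la}\,\Pi
\]
is unitary on the unit circle, and invertible at every point of the disc other than $z$. On the circle the scalar fraction equals $\la\bar u/u$, where $u=1-\bar z\la$. Since $|\bar u/u-1|=2|\sin\arg u|\le2|z|$, we have
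\begin{equation}\label{blaschke}
\|B_{z,\Pi}-B_{0,\Pi}\|_\infty\le2|z|.
\end{equation}

\section{Constructing a nearby matrix with the observed ranks}\label{Sec:main}

For a set $J=\{k_1<\cdots<k_b\}$ of positive integers with largest element $k=k_b$, define
\[
C_J:=25k\,\min\big\{(8k)^{\beta},\,3^{k-1}\big\},\qquad \beta:=\frac{k_1+\cdots+k_{b-1}}{k}\le b-1 .
\]
For instance, $C_{\{k\}}=25k$, and $C_J\le200k^2$ for $J=\{1,2,4,\ldots,k\}$ with $k$ a power of two. Our main result is the following.

\begin{theorem}\label{th:main}
Let $F\in\C(\la)^{m\times n}$ have no pole at $0$, let $J$ be as above, and let $\eps>0$. There is a complex polynomial matrix $\Delta$ of degree less than $k$ such that
\[
\|\Delta\|_k\le C_J\,\|F\|_k^{1-1/k}\,\eps^{1/k}
\quad\text{and}\quad
\rank T_j(F+\Delta)\le\rank_\eps T_j(F)\quad\text{for all } j\in J.
\]
\end{theorem}

The proof occupies the next three subsections. Only $F_0,\ldots,F_{k-1}$ matter and the statement is homogeneous, so we assume there that \emph{$F$ is a polynomial of degree less than $k$ with $\|F\|_k=1$}. We write $T=T_k(F)$. Put $k_0=0$, $\mu_t=k_t-k_{t-1}$ and
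\begin{equation}\label{rho}
\rho:=\eps^{1/k}\prod_{t=2}^b(8\mu_t)^{k_{t-1}/k}.
\end{equation}
It suffices to find $\Delta$ with $\|\Delta\|_k\le25k\rho$. Indeed, the product in \eqref{rho} is at most $(8k)^\beta$. We may also enlarge $J$ to $\{1,\ldots,k\}$, for which the product equals $8^{(k-1)/2}\le3^{k-1}$.

If $k=1$, we truncate the singular value decomposition of $F_0$. If $25k\rho\ge1$, we take $\Delta=-F$. Hence we may assume that
\begin{equation}\label{small}
k\rho<\tfrac1{25},\qquad \rho<\tfrac1{50},\qquad \eps<1 .
\end{equation}

\subsection{Splitting the expansion point}

Define radii by $\rho_b=\rho$ and $\rho_{t-1}=\rho_t/(8\mu_t)$. By \eqref{rho}, they satisfy $\prod_{t=1}^b\rho_t^{\mu_t}=\eps$. Let
\[
p_t(\la):=\prod_{u=1}^t\big(\la^{\mu_u}-\rho_u^{\mu_u}\big),\qquad p:=p_b .
\]
The roots $z_1,\ldots,z_k$ of $p$ are distinct. We call them \emph{nodes} and number them by nondecreasing modulus, so that the first $k_t$ nodes are the roots of $p_t$. If all coefficients of a vector polynomial $y$ have norm at most $\alpha$, then \eqref{small} gives
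\begin{equation}\label{eval}
\|y(z_l)\|\le\tfrac{50}{49}\,\alpha .
\end{equation}
We will repeatedly use that $\frac{50}{49}\cdot\frac{14}{9}<\frac85$.

The radii are chosen so that a polynomial divisible by $\la^{k_t}$ is, after weighting, smaller at the first $k_t$ nodes than at the others.

\begin{lemma}\label{lem:nodes}
Let $1\le t\le b$ and $j=k_t$. Then
\begin{equation}\label{sums}
\sum_{l=1}^{j}\frac{|z_l|^{j}}{|p_t'(z_l)|}\le\frac{14}{9}\rho_t,
\qquad
\sum_{l=1}^{k}\frac{\eps}{|p'(z_l)|}\le\frac{14}{9}\rho .
\end{equation}
If $j<k$ and $w\in\cP_k^m$ is divisible by $\la^j$, then
\begin{equation}\label{inner}
\sum_{l=1}^{j}\frac{\|w(z_l)\|}{|p'(z_l)|}\le\frac{8}{27}\,\max_{i>j}\frac{\|w(z_i)\|}{|p'(z_i)|}.
\end{equation}
\end{lemma}

\begin{proof}
Consecutive radii differ by a factor of at least $8$. Also, $\prod_{i\ge1}(1-8^{-i})\ge\frac67$ and $\prod_{i\ge1}(1+8^{-i})\le\frac76$. Let $z$ be a node of modulus $\rho_u$, with $u\le t$. For $v\ne u$ we have
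\[
|z^{\mu_v}-\rho_v^{\mu_v}|\ge(1-8^{-|u-v|})\max(\rho_u,\rho_v)^{\mu_v},
\]
and therefore
\[
|p_t'(z)|\ge\frac{36}{49}\,\frac{\mu_u}{\rho_u}\prod_{v=1}^t\max(\rho_u,\rho_v)^{\mu_v}.
\]
The last product is at least $|z|^j$, and for $t=b$ it is also at least $\eps$. There are $\mu_u$ nodes of modulus $\rho_u$, and $\sum_{u\le t}\rho_u\le\frac87\rho_t$. This proves \eqref{sums}, since $\frac{49}{36}\cdot\frac87=\frac{14}{9}$.

The polynomial $w/\la^j$ has degree less than $k-j$. Lagrange interpolation at the $k-j$ roots of $p/p_t$ gives, for $l\le j$,
\[
\frac{w(z_l)}{p'(z_l)}=\frac{z_l^{\,j}}{p_t'(z_l)}\sum_{i>j}\frac{p_t(z_i)}{z_i^{\,j}\,(z_l-z_i)}\cdot\frac{w(z_i)}{p'(z_i)} .
\]
For $l\le j<i$ we have $|p_t(z_i)|\le\frac76|z_i|^j$ and $|z_l-z_i|\ge\frac78|z_i|$. Hence
\[
\sum_{i>j}\frac{|p_t(z_i)|}{|z_i|^j\,|z_l-z_i|}\le\frac43\sum_{u>t}\frac{\mu_u}{\rho_u}
=\frac16\sum_{u>t}\frac1{\rho_{u-1}}\le\frac{4}{21\rho_t}.
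\]
Summing over $l$ and using \eqref{sums} gives \eqref{inner}, since $\frac{14}{9}\cdot\frac4{21}=\frac8{27}$.
\end{proof}

\subsection{Maximal volume rank search}

Define linear maps on $\cP_k^n\cong\C^{nk}$ by
\[
L_0x:=8\rho\,x,\qquad L_lx:=\frac{(Tx)(z_l)}{p'(z_l)}\in\C^m\quad(1\le l\le k).
\]
A \emph{selection} consists of matrices $U_0,\ldots,U_k$, where $U_l$ has $n_l\ge0$ orthonormal columns, such that
\[
\Phi:=\begin{bmatrix}U_0^*L_0\\ \vdots\\ U_k^*L_k\end{bmatrix}
\]
is square and invertible. We partition $\Phi^{-1}=[Y_0,\ldots,Y_k]$ conformably. The search starts from $U_0=I_{nk}$ and $n_1=\cdots=n_k=0$. As long as $\|L_lY_i\|>2$ for some $i$ and $l$, possibly equal, it performs the following \emph{exchange}.
\begin{enumerate}
\item Choose unit vectors $u$ and $v$ with $|u^*L_lY_iv|>2$.
\item Multiply $U_i$ on the right by a unitary matrix with first column $v$, and then delete the first column of $U_i$.
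\item Orthogonalize $u$ against the current columns of $U_l$, normalize it, and append it to $U_l$.
\end{enumerate}

\begin{lemma}\label{lem:select}
The search stops after at most $nk\log_2(1/\eps)$ exchanges. The final selection satisfies
\begin{equation}\label{norming}
\max_{0\le l\le k}\|L_lx\|\le2\sum_{i=0}^k\|U_i^*L_ix\|\qquad\text{for all }x\in\cP_k^n .
\end{equation}
\end{lemma}

\begin{proof}
The unitary factor in step 2 does not change $|\det\Phi|$. After it is applied, the column of $\Phi^{-1}$ that corresponds to the row being deleted is $Y_iv$. By Cramer's rule, replacing this row by $u^*L_l$ multiplies $|\det\Phi|$ by $|u^*L_lY_iv|>2$. Orthogonalizing $u$ subtracts a combination of other rows, so it preserves the determinant and leaves a nonzero vector of norm at most $1$. Normalizing that vector cannot decrease $|\det\Phi|$. Thus an exchange produces a new selection and more than doubles $|\det\Phi|$.

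Initially $|\det\Phi|=(8\rho)^{nk}$. By \eqref{eval} and \eqref{sums}, $\|L_l\|\le8\rho/\eps$ for all $l$, so Hadamard's inequality gives $|\det\Phi|\le(8\rho/\eps)^{nk}$ throughout. This bounds the number of exchanges. At the end all $\|L_lY_i\|\le2$, and \eqref{norming} follows from $x=\sum_iY_iU_i^*L_ix$.
\end{proof}

Fix the final selection and put
\[
K_l:=\ker\big(U_l^*F(z_l)\big)\subseteq\C^n,\qquad
W:=\{x\in\cP_k^n \;:\; x(z_l)\in K_l\ \text{ for } 1\le l\le k\}.
\]
Note that $\dim K_l\ge n-n_l$. The next lemma shows that these spaces are large enough, and that $T$ is small on all of $W$.

\begin{lemma}\label{lem:key}
The final selection has the following properties:
\begin{enumerate}
\item $n_1+\cdots+n_j\le\rank_\eps T_j(F)$ for every $j\in J$;
\item $\|Tx\|\le19.2\,\gamma k\rho\,\|x\|$ for every $x\in W$, where $\gamma:=(1+\rho)^k<1.05$.
\end{enumerate}
\end{lemma}

\begin{proof}
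1. Suppose that the inequality fails for some $j\in J$. Since $\Phi$ is invertible, the conditions
\begin{equation}\label{zerodata}
U_i^*L_ix=0\qquad\text{for } i=0 \text{ and for } i>j
\end{equation}
define a subspace of dimension $n_1+\cdots+n_j$. There is also a subspace of $\cP_k^n$, of codimension $\rank_\eps T_j(F)$, on which $\|T_j(F)(x\bmod\la^j)\|\le\eps\|x\|$. These two subspaces share a vector $x\ne0$. For this vector,
\[
Tx=e+w,\qquad e\in\cP_j^m,\quad\|e\|\le\eps\|x\|,\quad \la^j\mid w .
\]
Let $M=\max_{0\le l\le k}\|L_lx\|$, so that $M\ge8\rho\|x\|>0$. By \eqref{eval} and \eqref{sums},
\[
\sum_{l=1}^k\frac{\|e(z_l)\|}{|p'(z_l)|}\le\frac85\rho\|x\|\le\frac M5 .
\]
We apply \eqref{inner} to $w=Tx-e$; if $j=k$, then simply $w=0$. This gives
\[
\sum_{l=1}^j\|L_lx\|\le\frac{8}{27}M+\sum_{l=1}^k\frac{\|e(z_l)\|}{|p'(z_l)|}\le\frac{67}{135}M<\frac M2 .
\]
But \eqref{norming} and \eqref{zerodata} say that the left hand side is at least $M/2$, a contradiction.

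2. Let $x\in W$ and write $Fx=Tx+\la^ky$. Every coefficient of $Fx$, and hence of $y$, has norm at most $\|[F_0,\ldots,F_{k-1}]\|\,\|x\|\le\|x\|$. Since $U_l^*F(z_l)x(z_l)=0$, we have
\[
U_l^*L_lx=-\frac{z_l^{\,k}}{p'(z_l)}\,U_l^*y(z_l)\qquad(1\le l\le k).
\]
By \eqref{eval} and \eqref{sums}, the norms of these vectors sum to at most $\frac85\rho\|x\|$. Then \eqref{norming} gives $\|L_lx\|\le2(8+\frac85)\rho\|x\|=19.2\rho\|x\|$ for all $l$. Finally, Lagrange interpolation yields
\[
Tx=\sum_{l=1}^k\frac{p(\la)}{\la-z_l}\,L_lx ,
\]
and each scalar polynomial in this sum is bounded by $\gamma$ on the unit circle. By \eqref{small}, $\gamma\le\exp(1/25)<1.05$.
\end{proof}

\subsection{Merging the zeros}

It remains to move the zero directions $K_l$ from the nodes back to the origin. For $l=1,\ldots,k$ in turn, let $\Pi_l$ be the orthogonal projector onto $B_{l-1}(z_l)\cdots B_1(z_l)K_l$, and let $B_l:=B_{z_l,\Pi_l}$. The nodes are distinct, so $\rank\Pi_l=\dim K_l\ge n-n_l$. Put
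\[
\Theta:=B_k\cdots B_1,\qquad \Lambda_j:=B_{0,\Pi_j}\cdots B_{0,\Pi_1},\qquad\Lambda:=\Lambda_k .
\]
All factors are unitary on the circle, so \eqref{blaschke} implies
\begin{equation}\label{theta}
\|\Theta^{-1}-\Lambda^{-1}\|_\infty\le2k\rho .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first bound the Hankel operator of $F\Lambda^{-1}$. Let $h\in H^2$ with $\|h\|=1$, and put $g=P_-(\Theta^{-1}h)$ and $\hat g=P_-(\Lambda^{-1}h)$. Then $\|g\|\le1$, and $\|g-\hat g\|\le2k\rho$ by \eqref{theta}. Since $\la^k\Lambda^{-1}$ is polynomial, $\hat g=\la^{-k}\hat x$ for some $\hat x\in\cP_k^n$.

The matrix $p\Theta^{-1}$ is polynomial as well. Hence $g=x/p$, where $x\in\cP_k^n$ interpolates the analytic function $p\Theta^{-1}h$ at the nodes. At $z_l$, the factor $(\la-z_l)B_l^{-1}$ takes the value $(1-|z_l|^2)\Pi_l$. Thus $x(z_l)$ lies in the range of $B_1(z_l)^{-1}\cdots B_{l-1}(z_l)^{-1}\Pi_l$, which is $K_l$. This shows that $x\in W$.

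We have $\|p\|_\infty\le\gamma$ and $\|p-\la^k\|_\infty\le\gamma-1\le\gamma k\rho$. It follows that $\|x\|\le\gamma$ and
\[
\|x-\hat x\|\le\|(p-\la^k)g\|+\|g-\hat g\|\le(\gamma+2)k\rho .
\]
As $F$ is polynomial, $P_-(F\Lambda^{-1}h)=P_-(F\hat g)=\la^{-k}T\hat x$. Lemma \ref{lem:key} and $\|T\|=1$ now give
\[
\|P_-(F\Lambda^{-1}h)\|\le\|Tx\|+\|x-\hat x\|\le(19.2\gamma^2+\gamma+2)k\rho\le25k\rho .
\]
By Theorem \ref{th:nehari}, there is a bounded analytic $H$ with $\|F-H\Lambda\|_\infty=\|F\Lambda^{-1}-H\|_\infty\le25k\rho$. Let
\[
\Delta:=(H\Lambda-F)\bmod\la^k .
\]
Then $\|\Delta\|_k\le25k\rho$ and $F+\Delta\equiv H\Lambda \pmod{\la^k}$.

Now let $j\in J$. The matrix $\Lambda_j$ is a right factor of $H\Lambda$, so $T_j(\Lambda_j)$ is a right factor of $T_j(F+\Delta)$. The structural indices of $\Lambda_j$ at $0$ are at most $j$, because $\la^j\Lambda_j^{-1}$ is polynomial. Their sum is the order of vanishing of $\det\Lambda_j$, namely $\sum_{l\le j}\rank\Pi_l$. By Theorem \ref{th:rank} and Lemma \ref{lem:key},
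\[
\rank T_j(F+\Delta)\le\rank T_j(\Lambda_j)=nj-\sum_{l=1}^j\rank\Pi_l\le\sum_{l=1}^jn_l\le\rank_\eps T_j(F). \qedhere
\]
\end{proof}

Each exchange needs one inverse and at most $(k+1)^2$ singular value decompositions. The merging needs $k$ null spaces, $k$ projectors, and $k$ completions for the coefficients of $H$. In exact arithmetic, the construction therefore consists of a number of standard matrix operations that is polynomial in $m$, $n$, $k$ and $\log(1/\eps)$, all on matrices of order $O((m+n)k)$. It does not need the normal rank as an input.

\subsection{Extracting distance bounds}

We now drop the normalization of $F$ and compare the distance $d_k$ with the computable quantity $\eta_k$.

\begin{theorem}\label{th:dist}
Let $F\in\C(\la)^{m\times n}$ have no pole at $0$, let $\sigma$ be an index list, and let $k\ge1$. With $J=\{k\}\cup\{\sigma_i : 0<\sigma_i<k\}$, we have
\[
\eta_k(F,\sigma)\le d_k(F,\sigma)\le C_J\,\|F\|_k^{1-1/k}\,\eta_k(F,\sigma)^{1/k}.
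\]
\end{theorem}

\begin{proof}
If $\sigma(G)=\sigma$ and $j\le k$, then $T_j(G)$ has rank $r_j(\sigma)$. The Eckart--Young theorem gives $s_{r_j(\sigma)+1}(T_j(F))\le\|F-G\|_k$, which is the lower bound.

If $\eta_k(F,\sigma)=0$, the upper bound is Lemma \ref{lem:closure}. Otherwise apply Theorem \ref{th:main} with $\eps=\eta_k(F,\sigma)$. This gives $\rank T_j(F+\Delta)\le r_j(\sigma)$ for $j\in J$. By Theorem \ref{th:rank}, the left hand side is convex in $j$, the right hand side is affine between consecutive elements of $\{0\}\cup J$, and both vanish at $j=0$. So the inequality holds for all $j\le k$, and Lemma \ref{lem:closure} yields $d_k(F,\sigma)\le\|\Delta\|_k$.
\end{proof}

If all entries of $\sigma$ are finite and not all are zero, the natural choice of $k$ is the largest entry. Nothing is then lost by ignoring the later coefficients. For $j>k$ the increments of $r_j(\sigma)$ have the largest possible value $q$, so $F+\Delta$ satisfies the rank inequalities for every $j$.

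For the rational matrix in \eqref{shift}, the perturbed matrix is
\[
R(\la)+(\la-\la_0)^{-\ell}\Delta(\la-\la_0).
\]
For a target structure of full normal rank whose largest index is $d'>-\ell$, the exponent is thus $1/(\ell+d')$, however many poles and zeros coalesce at $\la_0$.

The construction does not require a target structure, and this makes it applicable to inexact data.

\begin{corollary}\label{cor:noise}
Let $\|F\|_k\le1$, $\eps>0$ and $C=25k\,3^{k-1}$. Let $\widetilde F=F+\Delta$ be given by Theorem \ref{th:main} with $J=\{1,\ldots,k\}$. Then $\|F-\widetilde F\|_k\le C\eps^{1/k}$, and for every $G$ with $\|F-G\|_k\le\eps$ the following hold.
\begin{enumerate}
\item $\widetilde F$ is at least as degenerate as $G$ up to order $k$.
\item Suppose that no matrix $G'$ with $\|G-G'\|_k\le\eps+C\eps^{1/k}$ is strictly more degenerate than $G$ up to order $k$. Then
\[
\rank T_j(\widetilde F)=\rank_\eps T_j(F)=\rank T_j(G)\qquad(1\le j\le k),
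\]
so $\widetilde F$ and $G$ have the same structural indices below $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{th:main} and the Eckart--Young theorem give $\rank T_j(\widetilde F)\le\rank_\eps T_j(F)\le\rank T_j(G)$. In the second case, taking $G'=\widetilde F$ shows that none of these inequalities is strict.
\end{proof}

The matrix $\widetilde F$ is given explicitly, so the exact algorithm of \cite{NV} can be applied to it to obtain a compact local Smith-McMillan form and root vectors.

The perturbation $\Delta$ may raise the degree of a polynomial matrix of degree less than $k-1$. This can be avoided for monic polynomial matrices. The norm condition below can always be arranged by scaling $\la$.

\begin{theorem}\label{th:monic}
Let $J$ be a set of positive integers with largest element $k$.
\begin{enumerate}
\item Let $P=\la^dI_n+\sum_{i<d}P_i\la^i$ with $d\ge1$ and $\sum_{i<d}\|P_i\|\le\frac12$, and let $0<\eps<\frac12$. There is a complex $\widetilde P=P-\sum_{i<d}E_i\la^i$ such that
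\[
\big\|[E_0,\ldots,E_{d-1}]\big\|\le6C_J\eps^{1/k},\qquad\rank T_j(\widetilde P)\le\rank_\eps T_j(P)\quad(j\in J).
\]
\item Let $A\in\C^{n\times n}$ with $\|A\|\le1$, and let $\eps>0$. There is $\widetilde A\in\C^{n\times n}$ such that
\[
\|A-\widetilde A\|\le12C_J\eps^{1/k},\qquad\rank\widetilde A^{\,j}\le\rank_\eps A^j\quad(j\in J).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Since $\|P\|_k\le\frac32$, Theorem \ref{th:main} gives $\Delta$ with $\|\Delta\|_k\le\delta:=\frac32C_J\eps^{1/k}$. If $d\ge k$, take $\widetilde P=P+\Delta$. If $\delta>\frac14$, take $\widetilde P=\la^dI$. Its ranks are small enough because $T_j(P)$ is within $\frac12$ of the partial isometry $T_j(\la^dI)$ and $\eps<\frac12$.

Now let $d<k$ and $\delta\le\frac14$. Put $V=\ker T_k(P+\Delta)$, so that $\|T_k(P)x\|\le\delta\|x\|$ on $V$. Let $\pi x\in\C^{nd}$ stack the coefficients $x_{k-1},\ldots,x_{k-d}$. For $x\in V$,
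\[
\|x\|\le\|\pi x\|+\|T_k(\la^dI)x\|\le\|\pi x\|+(\delta+\tfrac12)\|x\|,
\]
so $\|x\|\le4\|\pi x\|$. We can therefore define $E=[E_0,\ldots,E_{d-1}]$ by letting $E\pi x$ be the coefficient of $\la^{k-1}$ in $Px$ for $x\in V$, and letting $E$ vanish on $(\pi V)^\perp$. Then $\|E\|\le4\delta$.

By construction, the coefficient of $\la^{k-1}$ in $\widetilde Px$ vanishes for all $x\in V$. As $V$ is invariant under multiplication by $\la$ modulo $\la^k$, all lower coefficients vanish too. Thus $V\subseteq\ker T_k(\widetilde P)$. Intersecting with $\la^{k-j}\cP_j^n$ gives $\ker T_j(P+\Delta)\subseteq\ker T_j(\widetilde P)$, and the rank inequalities follow.

2. If $\eps\ge\frac12$, take $\widetilde A=0$. Otherwise let $S=A/2$ and $P=\la I-S$. For $v\in\C^n$, the polynomial $x=\sum_{i<j}\la^{j-1-i}S^iv$ satisfies $\|x\|\ge\|v\|$ and $T_j(P)x=-S^jv$. Hence $\rank_\eps T_j(P)\le n(j-1)+\rank_\eps A^j$. The first part gives $\widetilde P=\la I-\widetilde S$, and $\rank T_j(\widetilde P)=n(j-1)+\rank\widetilde S^{\,j}$. Take $\widetilde A=2\widetilde S$.
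\end{proof}

With $J=\{k\}$ and by homogeneity, every square matrix $A$ lies within $300k\,s_{r+1}(A^k)^{1/k}$ of a matrix whose $k$-th power has rank at most $r$. The case $r=0$ belongs to the theory of approximation by nilpotent operators \cite{AS,Her}. When the order of nilpotency is unrestricted, the distance is at most the spectral radius, even in a $C^*$-algebra \cite{ACZ,LG}.

\section{Examples}\label{Sec:examples}

\subsection{The exponent is optimal}

Let $k\ge2$, $0<a\le1$, $F=\diag(\la-a,\la^{k-1})$ and $\sigma=(0,k)$. Then $\|F\|_k\le2$ and $r_j(\sigma)=j$ for $j\le k$. The rank of $T_j(F)$ is $j$ for $j<k$, and the rank of $T_k(F)$ is $k+1$. The invertible matrix $T_k(\la-a)$ maps $\sum_{i<k}a^i\la^{k-1-i}$ to $-a^k$, so $\eta_k(F,\sigma)\le a^k$.

Suppose that $\sigma(F+\Delta)=\sigma$ and $\delta=\|\Delta\|_k\le1$. Then the coefficient of $\la^{k-1}$ in
\[
\det(F+\Delta)=\la^{k-1}(\la-a)+\la^{k-1}\Delta_{11}+(\la-a)\Delta_{22}+\det\Delta
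\]
vanishes, so $a\le\delta+2\delta+2\delta^2\le5\delta$. Therefore $d_k(F,\sigma)\ge\frac15\eta_k(F,\sigma)^{1/k}$. Letting $a\to0$ shows that the exponent $1/k$ in Theorems \ref{th:main} and \ref{th:dist} cannot be increased.

\subsection{The constant for one rank is nearly optimal}

Let $t\ge3$, $d=2^t$, $k=td$ and $f=(\la-1/d)^d$. Then $\|f\|_\infty\le\mathrm e$, and the coefficient of $\la^{d-1}$ in $f$ is $-1$. A scalar function $g$ with $\rank T_k(g)\le k-d$ is divisible by $\la^d$, so it satisfies $\|f-g\|_k\ge1$.

Write $\la^k=fh+w$ with $\deg w<d$. Expanding $\la^k$ around $1/d$ and using $d^d=2^k$ gives
\[
\|w\|_\infty\le\mathrm e\,2^kd^{\,d-k}=\mathrm e\,(4/d)^k\le\tfrac12 .
\]
Hence $|h|\ge1/(2\mathrm e)$ on the unit circle. For $y\in\cP_d^1$ we have $T_k(f)(hy)=-wy\bmod\la^k$, whose norm is at most $2\mathrm e^2(4/d)^k\|hy\|\le(5/d)^k\|hy\|$. Thus $\rank_\eps T_k(f)\le k-d$ for $\eps=(5/d)^k$.

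For these values of $k$, the constant $C_{\{k\}}=25k$ in Theorem \ref{th:main} cannot be replaced by a number below $d/(5\mathrm e)\ge k/(14\log_2k)$.

\subsection{Rank search with a fixed tolerance}

A step of the rank search in \cite{NV} reduces the constant terms of the pending columns against those of the accepted columns by least squares. It then compresses the residual by a unitary transformation, accepts the independent columns, and divides the others by $\la$. Columns accepted at step $i=0,1,\ldots$ receive the index $i$. We consider the implementation that, at each step, sets to zero the singular values of the residual that do not exceed a fixed tolerance $\theta$, with $0\le\theta<\frac12$.

For $0<a\le\frac12$, let
\[
Q_a(\la):=\begin{bmatrix}\la^2+a^2&a\la\\ a\la&\la^2\end{bmatrix},\qquad\det Q_a=\la^4,\qquad\sigma(Q_a)=(0,4).
\]
On this matrix the search has three possible outcomes.
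\begin{itemize}
\item If $\theta<a^2$, the only nonzero singular values it meets are $a^2$ and $a^{-2}$. Nothing is discarded, and it returns $(0,4)$.
\item If $a^2\le\theta<a$, it discards $Q_a(0)$ and accepts both columns at the next step. It returns $(1,1)$, and two zeros are lost.
\item If $a\le\theta$, it discards the first two coefficients and returns $(2,2)$.
\end{itemize}

Now let $N\ge1$, $a_1=\frac12$, $a_{i+1}=a_i^2$ and $\eps=a_N^2=2^{-2^N}$. Consider
\[
G=\diag(Q_{a_1},\ldots,Q_{a_N},\la),\qquad F=\diag(Q_{a_1},\ldots,Q_{a_N},\la+\eps).
\]
Then $\|F\|_4\le2$ and $\|F-G\|_4=\eps$, and the indices of $G$ sum to $4N+1$. Up to changes of basis that do not affect its decisions, the search treats the diagonal blocks of $F$ separately. If $\theta<\eps$, it misses the zero of the last block, and its indices sum to $4N$. If $\eps\le\theta<\frac12$, exactly one block has $a_i^2\le\theta<a_i$, and the sum is $4N-1$.

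So no tolerance below $\frac12$ makes the search return a structure at least as degenerate as that of $G$ up to order $4$, although the size of $F$ is only $O(\log\log(1/\eps))$. In contrast, Theorem \ref{th:main} with $J=\{4\}$ produces $\widetilde F$ with $\|F-\widetilde F\|_4\le200\eps^{1/4}$ and $\dim\ker T_4(\widetilde F)\ge4N+1$.

The matrix $Q_a$ also shows why the rank conditions must be treated together. It satisfies $\rank T_4\le4$ exactly, and it is within $a^2$ of satisfying $\rank T_1=0$. A matrix that satisfies both conditions has a singular coefficient of $\la$, and is therefore at distance at least $a$ from $Q_a$.

\section{Conclusions}\label{Sec:conclusion}

We have shown that the Toeplitz rank characterization of the local Smith-McMillan form, on which the algorithms of \cite{NV,vdv} rest, is H\"older stable. For normalized data, numerical ranks at tolerance $\eps$ of the first $k$ Toeplitz matrices guarantee a matrix with at most those ranks within $C\eps^{1/k}$. The exponent is optimal and the constant is independent of the dimensions. The matrix is found by a search in which rank decisions can be revised through exchanges.

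Three questions remain. We do not know whether the constant can be taken polynomial in $k$ when all $k$ ranks are prescribed. We have not treated perturbations that preserve the normal rank, the McMillan degree, or the degree of a non-monic polynomial matrix of degree less than $k-1$. Finally, our analysis allows errors in the data but assumes exact arithmetic, and the behaviour of the construction in floating point has yet to be studied.

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Let $\mathcal O(\sigma)$ be the set of truncations modulo $\la^k$ of the matrices with index list $\sigma$. It consists of the matrices $MD_\sigma N\bmod\la^k$, with $M$ and $N$ polynomial and invertible at $0$. Its closure is invariant under multiplication by such $M$ and $N$. Put $\tau=\sigma(G)$. We must show that $\mathcal O(\tau)\subseteq\overline{\mathcal O(\sigma)}$.

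Replacing every entry larger than $k$ by $k$ changes neither these sets nor the numbers $r_j$ for $j\le k$. So we assume that all entries of $\sigma$ and $\tau$ are at most $k$. We have $r_j(\sigma)\ge\sum_{l\le i}(j-\sigma_l)$, with equality for $j=\sigma_i$. Hence
\[
\sigma_1+\cdots+\sigma_i=\max_{0\le j\le k}\big(ij-r_j(\sigma)\big),
\]
and likewise for $\tau$. The hypothesis therefore implies that $e_i:=\sum_{l\le i}(\tau_l-\sigma_l)\ge0$ for all $i$. We use induction on $\sum_ie_i$. If this sum is zero, then $\tau=\sigma$.

Otherwise, let $a$ be the first position with $e_a>0$, so that $\tau_a>\sigma_a$ and the two lists agree before $a$. Let $c>a$ be the first later position with $e_c=0$, if there is one. In that case $\tau_c<\sigma_c$, and $\sigma_c\le\sigma_{c+1}\le\tau_{c+1}$ when $c<q$. Form $\tau'$ by lowering $\tau_a$ by one and, if $c$ exists, raising $\tau_c$ by one. The list $\tau'$ is nondecreasing with entries in $\{0,\ldots,k\}$. Its numbers $e_i$ are nonnegative and have a smaller sum, so $\mathcal O(\tau')\subseteq\overline{\mathcal O(\sigma)}$ by induction.

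For $\xi\ne0$, the matrices
\[
\la^{\tau_a}+\xi\la^{\tau_a-1}\qquad\text{and}\qquad
\begin{bmatrix}\la^{\tau_a}&\xi\la^{\tau_a-1}\\0&\la^{\tau_c}\end{bmatrix}
\]
have the index lists $(\tau_a-1)$ and $(\tau_a-1,\tau_c+1)$, respectively. Inserting the appropriate one into $D_\tau$ and letting $\xi\to0$ gives $\mathcal O(\tau)\subseteq\overline{\mathcal O(\tau')}$.
\end{proof}

\end{document}
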